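# Minimum Memory for Exact Distributed Feedback Optimization with Smooth Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed feedback controller of Mehrnoosh and Bianchin, each of $N$ agents stores one copy of the $m$-dimensional plant input and measures a global output. Their guarantee is a neighborhood of the optimizer. We determine how much memory it takes to reach the optimizer itself in this architecture. We allow all smooth time-invariant controllers, linear or not, in which each agent knows only its own cost and actuates from its own state. We require an optimal, globally exponentially stable equilibrium for all strongly convex costs with a given smoothness bound. For every stable linear plant and connected graph, the minimum number of controller states is exactly $Nm+\delta$. The integer $\delta$ is determined by the graph and by the input changes that a disturbance can mask. One copy per agent suffices if and only if every agent can infer the steady-state input from the output and the inputs in its neighborhood. An average of one and a half copies always suffices, and the factor $3/2$ cannot be lowered.

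**Keywords:** feedback optimization, distributed control, controller order, lower bounds

## 1 Introduction

Feedback optimization uses output measurements to steer a plant to the solution of an optimization problem that depends on an unknown disturbance [2], [3]. Mehrnoosh and Bianchin [1] proposed a distributed version for agents with private costs. Each agent keeps a copy of the whole input, averages it with its neighbors' copies, takes a gradient step using the global output, and applies its own block to the plant. They report convergence to a neighborhood of the optimizer, and attribute the remaining error to the conflict between descent and agreement. This raises two questions. Can another controller remove the error with the same memory? If not, how much more is needed?

Known exact methods add memory. EXTRA and gradient tracking [4], [5] store two vectors per agent, and tracking variables have been used in feedback optimization with aggregative costs [6]. Sundararajan, Van Scoy, and Lessard [7, Cor. 6] proved that one vector is insufficient when the updates are linear and identical across agents and coordinates. Ryu [8] and Malitsky and Tam [9] found the minimum memory of frugal resolvent splittings. Their model lets a value pass through many agents within one iteration without being counted. These lower bounds do not involve a plant, do not depend on the graph, and do not allow general nonlinear updates. Dimension arguments for nonlinear protocols go back to Mount and Reiter [10] and Abelson [11]. In particular, the baseline $Nm$ resembles the count of quantities and personalized prices in public-goods economies [12].

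We make three contributions, for the controllers and costs specified in Section 2. First, we prove that an exact controller needs at least $m$ states at every agent and at least $Nm+\delta$ in total. Second, we attain this bound for every stable plant and connected graph, with a controller that is linear apart from one gradient evaluation per agent and step. Third, we evaluate $\delta$. Suppose that disturbances can mask a $q$-dimensional space of input changes. On a $\Delta$-regular, $\Delta$-vertex-connected graph, the optimal average memory per agent is then

$$m+q/\Delta,$$

up to an additive $2m/N$. Thus the usual second vector is never needed in full, and the fraction that is needed depends on both the plant and the network.

Section 2 defines the controller class and $\delta$. Section 3 proves the matching bounds. Section 4 gives explicit values and examples, and Section 5 concludes.

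## 2 Preliminaries

**Notation.** The agents are $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ actuates $u_i\in\mathbb R^{m_i}$, where $m_i\ge1$, and $u=col(u_1,\dots,u_N)\in\mathbb R^m$. The matrix $S_i$ selects the $i$-th block, so $S_iu=u_i$ and $\sum_iS_i^TS_i=I$. The set $\mathcal N_i$ consists of $i$ and its neighbors in the undirected control graph $\mathcal G_u$.

**Problem Setting.** As in [1], the plant is

$$x^{k+1}=Ax^k+Bu^k+Ew,\qquad y^k=Cx^k+Du^k, \tag{1}$$

with an unknown constant disturbance $w\in\mathbb R^r$.

**Assumption 1.** *The matrix $A$ is Schur stable and $\mathcal G_u$ is connected.* □

Let $G=C(I-A)^{-1}B+D$, $H=C(I-A)^{-1}E$, and $\Pi^T=[I_m,\ G^T]$. Fix a symmetric doubly stochastic matrix $W$, supported on the sets $\mathcal N_i$, whose restriction to $\mathbf 1^\perp$ is Schur stable. The goal is to solve

$$\min_{u\in\mathbb R^m}\ f(u):=\sum_{i=1}^N\Phi_i(u,Gu+Hw). \tag{2}$$

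Fix $L>0$. A cost is *admissible* if it is strongly convex, with any modulus, and has an $L$-Lipschitz gradient. For admissible costs, (2) has a unique solution $u^*$.

A *controller* has states $s_i\in\mathbb R^{d_i}$ and the form

$$s_i^{k+1}=F_i\big(s^k_{\mathcal N_i},y^k;\Phi_i\big),\qquad u_i^k=h_i(s_i^k). \tag{3}$$

Its *order* is $d=\sum_id_i$. Any number passed to a neighbor counts as part of the state. The maps may be designed with full knowledge of the plant matrices, the graph, and $L$, but not of $w$. The map $F_i$ may depend on the entire function $\Phi_i$, but on no other cost.

**Assumption 2.** *Each $h_i$ is $C^1$. The map $(s,y,\theta)\mapsto F_i(s,y;\Phi+\sum_a\theta_a\psi_a)$ is $C^1$ whenever $\Phi$ and the finitely many $\psi_a$ are $C^\infty$ and $\theta$ ranges over an open set on which the cost is admissible.* □

This permits any number of gradient, Hessian, or proximal evaluations. The controller of [1] has this form with $d_i=m$.

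A controller is *stabilizing* if, for all admissible costs and all $w$, the loop (1), (3) has a globally exponentially stable equilibrium. It is *exact* if, in addition, the input at that equilibrium is always $u^*$.

**The excess $\delta$.** Define

$$\mathcal Q=\{v\in\mathbb R^m: Gv\in\operatorname{im}H\},\qquad \mathcal K_i=\{v\in\mathcal Q: S_jv=0\ \text{ for all } j\in\mathcal N_i\},$$

and let $q=\dim\mathcal Q$. A change of disturbance can cancel the effect of any $v\in\mathcal Q$ on the steady-state output. If $v\in\mathcal K_i$, agent $i$ cannot detect it from nearby inputs either. Note that $\bigcap_i\mathcal K_i=\{0\}$.

**Definition 1.** *Matrices $T_i\in\mathbb R^{t_i\times m}$, with $t_i\ge0$, are* separating *if the only solution of*

$$v_i\in\mathcal K_i,\qquad T_i(v_j-v_i)=0\qquad(i\in\mathcal V,\ j\in\mathcal N_i) \tag{4}$$

*is $v_1=\dots=v_N=0$. The* excess *$\delta$ is the minimum of $\sum_it_i$ over separating families.* □

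The family $T_i=I$ is separating, so $\delta$ is finite. One may think of $v_i$ as the error in agent $i$'s estimate of $u$, and of $T_iu$ as checksums that agent $i$ publishes. Related conditions for consensus from partial information appear in [13].

## 3 Methodology and Analysis

### 3.1 The lower bound

**Theorem 1 (Necessary memory).** *Let Assumptions 1–2 hold.*

*(a) Suppose a stabilizing controller has $d_i<m$ for some $i$. Then for every $\rho>0$ there are admissible quadratic costs for which, with $w=0$, we have $\|u^*\|=\rho$ and the equilibrium input is at distance at least $\rho$ from $u^*$.*

*(b) Every exact controller has $d\ge Nm+\delta$.* □

*Proof.* Let $\Phi^0=\frac L4(\|u\|^2+\|y\|^2)$. We use costs $\Phi_i=\Phi^0+\psi_i(u)$, with each $\psi_i$ in a finite-dimensional space of smooth functions. Write $\pi=(\psi_1,\dots,\psi_N,w)$.

*1) Sensitivity of the equilibrium.* Exponential stability makes the closed-loop Jacobian Schur stable. After eliminating $x$, the equilibrium equation

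$$s-F(s,Gh(s)+Hw;\Phi)=0$$

therefore has a unique solution, at which its Jacobian in $s$ is nonsingular. By the implicit function theorem, this solution is $C^1$ in $\pi$. Its derivative in a direction $\dot\pi$ is the unique solution of

$$M_i\dot s-D_yF_i\,\dot y=J_i\dot\psi_i\quad(i\in\mathcal V),\qquad \dot u=Z\dot s,\qquad \dot y=G\dot u+H\dot w. \tag{5}$$

Here $M_i\dot s=\dot s_i-D_sF_i\,\dot s_{\mathcal N_i}$ and $Z=diag(Dh_i)$. The map $J_i$ is the derivative of $F_i$ in $\psi_i$, and takes values in $\mathbb R^{d_i}$.

*2) Proof of (a).* Take $w=0$, $\psi_j=0$ for $j\ne i$, and $\psi_i(u)=-\frac{NL}2v^T(I+G^TG)u$. Then $u^*=v$. By (5), the equilibrium input $\bar u(v)$ has a Jacobian of rank at most $d_i<m$ everywhere. Its image has measure zero by Sard's theorem.

Suppose $\|\bar u(v)-v\|<\rho$ on the sphere $\|v\|=\rho$. The straight-line homotopy to the identity then shows that $\bar u$ has degree one at $0$ on the enclosed ball. Its image contains a neighborhood of $0$, a contradiction.

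*3) Each agent's observations determine the optimizer to first order.* From now on the controller is exact. Fix a smooth compactly supported cutoff equal to one on the unit ball. Let $\Psi$ consist of its products with polynomials of degree at most $2d+1$. Restrict $\pi\in\Psi^N\times\mathbb R^r$ to a neighborhood of zero on which the costs are admissible and $\|u^*\|<1$. Differentiating $\nabla f(u^*)=0$ gives

$$\nabla^2f(u^*)\,\dot u=-\sum_i\nabla\dot\psi_i(u^*)-\tfrac{NL}2G^TH\dot w. \tag{6}$$

Vary only the $i$-th cost, in a direction $\psi$ with $J_i\psi=0$. Then (5) gives $\dot u=0$, so by (6),

$$J_i\psi=0\ \Longrightarrow\ \nabla\psi(u^*)=0. \tag{7}$$

In particular, $\operatorname{rank}J_i\ge m$.

The map $J_i$ depends on $\pi$ only through $\Xi_i(\pi)=(s_{\mathcal N_i},y,\psi_i)$. A $C^1$ map has locally constant rank on an open dense set. Fix a point $\pi$ at which this holds for every $\Xi_i$. We claim that, at this point,

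$$\dot s_{\mathcal N_i}=0,\quad \dot y=0,\quad\dot\psi_i=0\quad\Longrightarrow\quad\dot u=0. \tag{8}$$

Otherwise, the constant rank theorem gives a curve in a level set of $\Xi_i$ along which $u^*$ is nonconstant. Choose $d+1$ distinct values $u^{(0)},\dots,u^{(d)}$ that $u^*$ takes on it. Since $J_i$ is constant along the curve, (7) shows that every $\psi\in\ker J_i$ has zero gradient at all these points. However, the polynomial

$$\mathbf 1^T(u-u^{(l)})\prod_{j\ne l}\|u-u^{(j)}\|^2$$

has nonzero gradient at $u^{(l)}$ and zero gradient at the other points. These $d+1$ polynomials give elements of $\Psi$ that are independent modulo $\ker J_i$. This contradicts $\operatorname{rank}J_i\le d$ and proves (8).

*4) Local checks.* Choose $P_i$ of full row rank with $\ker P_i=\operatorname{im}J_i$. Set $K_i=P_iM_i$ and $K=col(K_1,\dots,K_N)$. Then $K_i\sigma$ depends only on $\sigma_{\mathcal N_i}$, and $K$ has at most $d-Nm$ rows. It has two further properties.

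(P1) *For every $v\in\mathcal Q$ there is $\sigma\in\ker K$ with $Z\sigma=v$.*

Indeed, choose $\dot w$ with $Gv+H\dot w=0$. By (6), we can choose $\dot\psi$ so that $\dot u=v$. Then $\dot y=0$, and (5) gives $K\dot s=0$.

(P2) *If $\sigma\in\ker K$, $Z\sigma\in\mathcal Q$, and $\sigma_{\mathcal N_i}=0$ for some $i$, then $Z\sigma=0$.*

Indeed, choose $\dot\psi_j$ with $J_j\dot\psi_j=M_j\sigma$ for every $j$. Since $M_i\sigma=0$, we may take $\dot\psi_i=0$. Choose $\dot w$ with $GZ\sigma+H\dot w=0$. The solution of (5) is then $\dot s=\sigma$, $\dot y=0$, and (8) applies.

*5) Extraction of a separating family.* By (6), $Z$ is onto. After a linear change of coordinates within each agent, we may write $\sigma=(v,\tau)$, where $v=Z\sigma$ and $\sigma_i=(S_iv,\tau_i)$. Write $K\sigma=K^vv+K^\tau\tau$.

Choose a set $\mathcal I$ of coordinates of $\tau$ whose columns form a basis of $\operatorname{im}K^\tau$. Then $|\mathcal I|\le d-Nm$. By (P1), for each $v\in\mathcal Q$ there is a unique $\tau(v)$ supported on $\mathcal I$ with $K(v,\tau(v))=0$. It is linear in $v$. Let $T_iv$ list the coordinates of $\tau(v)$ in $\mathcal I$ that belong to agent $i$, and extend $T_i$ linearly to $\mathbb R^m$.

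Let $(v_i)$ satisfy (4), and define $\tau$ by $\tau_i=\tau(v_i)_i$. By (4), the vector $(0,\tau)$ agrees with $(v_j,\tau(v_j))$ on all agents in $\mathcal N_j$. Hence $K_j(0,\tau)=0$ for every $j$. The columns in $\mathcal I$ are independent, so $\tau=0$. Thus $(v_j,\tau(v_j))$ vanishes on $\mathcal N_j$, and (P2) gives $v_j=0$. The family is separating, and $\delta\le|\mathcal I|\le d-Nm$. ∎

Part (a) shows that the full copies in [1] cannot be shortened. If one agent has fewer than $m$ states, the worst-case error is at least that of applying $u=0$. Part (b) identifies the additional price of exactness.

### 3.2 A matching controller

**Theorem 2 (Sufficient memory).** *Under Assumption 1, there is an exact controller of order $Nm+\delta$ satisfying Assumption 2. It is linear apart from one evaluation of $\nabla\Phi_i$ per agent and step.*

*Moreover, let the $\Phi_i$ be any costs with $L$-Lipschitz gradients such that $f$ attains its minimum $f^*$ and*

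$$\|\nabla f(u)\|^2\ge2\nu\,(f(u)-f^*)\quad\text{for all }u \tag{9}$$

*for some $\nu>0$. Then the same controller converges linearly, from every initial state, to an equilibrium whose input minimizes $f$.* □

Condition (9) holds, in particular, when $f$ is restricted strongly convex.

In the construction, each agent describes $u$ by $m$ coordinates that it can see. It keeps one state per coordinate, holding either the coordinate's value or derivative information about it. A further $\delta$ multipliers keep the checksums consistent. Stability rests on standard primal–dual dynamics [14] and timescale separation [2].

*Proof.* Take a separating family with $\delta$ rows in total, and let $T=col(T_1,\dots,T_N)$.

*1) Local estimates.* We have $\mathcal Q^\perp=\{G^Tc:H^Tc=0\}$. Choose a basis of each of the mutually orthogonal spaces $\mathcal Q^\perp\cap\operatorname{im}S_i^T$, and call its vectors *local to $i$*. Complete their union to a basis of $\mathcal Q^\perp$, and call the added vectors *shared*. Let $\Gamma$ have these basis vectors $\gamma$ as its rows. There is a matrix $Y$ with $YG=\Gamma$ and $YH=0$.

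Agent $i$ stores $u_i$ and a vector $z_i\in\mathbb R^{t_i}$, intended to equal $T_iu$. Define

$$o=col(u,z,Yy),\qquad O=col(I,T,\Gamma).$$

We call the entries of $o$ *readings*. Their intended values are $Ou$. Agent $i$ sees $Yy$, and sees $u_j,z_j$ for $j\in\mathcal N_i$.

The rows of $O$ seen by $i$ span $\mathbb R^m$. Otherwise, a nonzero vector $v_i$ annihilated by them, together with $v_j=0$ for $j\neq i$, would solve (4).

The rows of $T_i$ are independent modulo the rows of $S_i$ and $\Gamma$. Indeed, $S_i$ and $\Gamma$ annihilate $\mathcal K_j$ for all $j\in\mathcal N_i$, so a dependent row of $T_i$ could be deleted, contrary to minimality. It follows that the rows of $S_i$, the rows of $T_i$, and the rows of $\Gamma$ not local to $i$ are jointly independent.

Complete them to a basis using rows seen by $i$, and let $\mathcal B_i$ be the corresponding set of $m$ readings. The added readings belong to neighbors of $i$. Let $a_i=U_io$ be the unique vector for which $Oa_i$ agrees with $o$ on $\mathcal B_i$. Then $U_i$ vanishes outside the columns $\mathcal B_i$, and

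$$U_iO=I,\qquad S_ia_i=u_i,\qquad T_ia_i=z_i. \tag{10}$$

*2) Consistency checks.* Agent $i$ can compute the entries of $o-Oa_i$ at all readings that it sees. These residuals vanish on $\operatorname{im}O$. If all residuals of all agents vanish at $o=col(0,z,0)$, then $(a_i)$ solves (4), so $z=0$.

We can therefore select $\delta$ residuals forming a matrix $R=col(R_1,\dots,R_N)$ such that agent $i$ can compute $R_io$ and

$$RO=0,\qquad R_z\text{ is invertible}, \tag{11}$$

where $R_z$ consists of the columns acting on $z$. Agent $i$ stores a multiplier vector $\lambda_i$ with one entry per row of $R_i$.

*3) The control law.* Put

$$Q_i=I-NS_i^TS_i,\qquad X_i=\sum_j[(I-W)^\dagger]_{ij}Q_j.$$

Since $\sum_iQ_i=0$,

$$\sum_iX_i\,[(I-W)\xi]_i=\sum_iQ_i\,\xi_i\qquad\text{for all }\xi\in\mathbb R^N. \tag{12}$$

The positive gains $\alpha,\epsilon,\kappa,\eta$ will be chosen in that order. Using states $\xi_\gamma$ defined below, agent $i$ computes

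$$\begin{aligned}
c_i&=Q_ia_i+\epsilon\sum_{\gamma\text{ shared}}X_i\gamma\,[(I-W)\xi_\gamma]_i+\kappa\,\Pi^T\nabla\Phi_i(a_i,y),\\
\phi_i&=U_i^Tc_i+R_i^T\lambda_i.
\end{aligned} \tag{13}$$

The vector $\phi_i$ is indexed by readings and satisfies $O^T\phi_i=c_i$. The entries of $\phi=\sum_i\phi_i$ are collected as follows, with a superscript $+$ denoting the next value.

- *An entry $\ell$ of $u_j$ or $z_j$.* Every $i\ne j$ with $\ell\in\mathcal B_i$ keeps a register $\zeta_{i\ell}^+=(U_i^Tc_i)(\ell)$. Agent $j$ computes $\hat\phi(\ell)$, defined as $\phi(\ell)$ with each such term replaced by its register. Only agents in $\mathcal N_j$ contribute.

- *A shared $\gamma$.* Every agent keeps one scalar $\xi_{\gamma i}$, and
$$\xi_{\gamma i}^+=(1-\epsilon)[W\xi_\gamma]_i+\phi_i(\gamma),\qquad b_{\gamma i}=N\epsilon\,\xi_{\gamma i}.$$

- *A $\gamma$ local to $j$.* Fix a spanning tree rooted at $j$. Each agent $i$ adds $\phi_i(\gamma)$ to the states $\xi_{\gamma l}$ of its children. If $i\ne j$, it stores the sum as $\xi^+_{\gamma i}$ and sets $b_{\gamma i}=0$. The root uses its sum immediately as $b_{\gamma j}$.

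The remaining updates are

$$\begin{aligned}
z_i^+&=z_i-\alpha\,\hat\phi(z_i),\qquad \lambda_i^+=\lambda_i+\alpha R_io,\\
u_i^+&=u_i-\frac\eta\kappa\,\omega_i,\qquad \omega_i=\hat\phi(u_i)+\sum_\gamma b_{\gamma i}S_i\gamma.
\end{aligned} \tag{14}$$

Here $\hat\phi(u_i)$ and $\hat\phi(z_i)$ denote the blocks indexed by those readings. This law has the form (3) and satisfies Assumption 2. Apart from $\lambda_i$, agent $i$ has exactly one state per element of $\mathcal B_i$. The order is therefore $Nm+\delta$.

*4) Stability with $u$ held fixed.* Let $\chi=(x,z,\lambda,\zeta,\xi)$. First omit the gradient term in (13). The update of $\chi$ is then affine, and we show that its matrix is Schur stable for suitable $\alpha,\epsilon$.

Set $u=0$ and $w=0$. The plant is autonomous and stable, so we may also set $x=0$. The tree states and the means of the shared vectors $\xi_\gamma$ do not affect the other components of $\chi$. Their diagonal blocks are nilpotent and $(1-\epsilon)I$, respectively.

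It remains to consider $(z,\lambda,\zeta)$ and the zero-mean parts of the shared $\xi_\gamma$. At $\epsilon=0$ this system is block triangular, and the zero-mean parts have the stable block $W|_{\mathbf 1^\perp}$.

At $\alpha=0$, the $(z,\lambda,\zeta)$ block is a projection: it fixes $(z,\lambda)$ and resets $\zeta$ to a linear function of $z$. For small $\alpha$, its eigenvalues are therefore either near zero or of the form $1+\alpha\varsigma+o(\alpha)$, where $\varsigma$ is an eigenvalue of

$$\begin{bmatrix}-\Sigma&-R_z^T\\R_z&0\end{bmatrix}. \tag{15}$$

Here $\Sigma$ is the $(z,z)$ block of the symmetric matrix $\sum_iU_i^TQ_iU_i$. For $o=col(0,z,0)$, (10) gives $S_ia_i=0$ and $T_ia_i=z_i$. Hence

$$z^T\Sigma z=\sum_i\|a_i\|^2>0\qquad\text{for } z\ne0.$$

Along the flow of (15), $\|z\|^2+\|\lambda\|^2$ has derivative $-2z^T\Sigma z$. Since $R_z$ is invertible, LaSalle's principle shows that (15) is Hurwitz. If $\delta=0$, this block is absent.

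Fix $\alpha$ small enough for Schur stability, and then fix $\epsilon\in(0,1)$ small enough to preserve it. The affine update of $\chi$ is a strict contraction in some norm. Restoring the gradient term adds a map with Lipschitz constant $O(\kappa L)$. For small $\kappa$, the update is thus a contraction in $\chi$ with a factor $\vartheta<1$. It has a unique fixed point $\chi^*(u)$, which is Lipschitz in $u$. These constants do not depend on the costs or on $w$.

*5) The fixed point delivers the exact gradient.* At $\chi^*(u)$ we have $y=Gu+Hw$, so $Yy=\Gamma u$. Stationarity of $\lambda$ and (11) give $0=Ro=R_z(z-Tu)$. Hence $o=Ou$, and $a_i=u$ for every $i$.

The registers are current, so $\hat\phi=\phi$ on the $u$ and $z$ readings. Stationarity of $z$ gives $\phi(z)=0$. For a local $\gamma$, the tree sums exactly, so

$$\sum_ib_{\gamma i}S_i^TS_i\gamma=\gamma\,\phi(\gamma).$$

For a shared $\gamma$, summing its update over the agents gives $\epsilon\sum_i\xi_{\gamma i}=\phi(\gamma)$, so

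$$\sum_ib_{\gamma i}S_i^TS_i\gamma=\gamma\,\phi(\gamma)-\epsilon\sum_iQ_i\gamma\,\xi_{\gamma i}.$$

Using $O^T\phi=\sum_ic_i$, (12), and $\sum_iQ_i=0$, we obtain

$$\omega=\sum_ic_i-\epsilon\sum_{\gamma\text{ shared}}\sum_iQ_i\gamma\,\xi_{\gamma i}=\kappa\nabla f(u). \tag{16}$$

*6) Convergence.* Let $e_k=\|\chi^k-\chi^*(u^k)\|$ in the contraction norm, and let $g_k=\|\nabla f(u^k)\|$. By Steps 4–5, there is a constant $c$ with

$$\|u^{k+1}-u^k+\eta\nabla f(u^k)\|\le c\eta e_k,\qquad e_{k+1}\le\vartheta e_k+c\|u^{k+1}-u^k\|.$$

Set $V_k=f(u^k)-f^*+e_k^2$. The gradient of $f$ is Lipschitz with constant $L_f=NL\|\Pi\|^2$. The descent lemma and the inequality $(\vartheta e+b)^2\le\vartheta e^2+b^2/(1-\vartheta)$ yield

$$\begin{aligned}
V_{k+1}-V_k&\le-\eta g_k^2+c\eta g_ke_k-(1-\vartheta)e_k^2+c'\eta^2(g_k^2+e_k^2)\\
&\le-\tfrac\eta2g_k^2-\tfrac{1-\vartheta}2e_k^2
\end{aligned}$$

for sufficiently small $\eta$. Neither $c'$ nor this choice depends on the costs or on $w$.

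Under (9), $V_k$ decays geometrically. Since $g_k^2\le2L_fV_k$, so do the increments of $u^k$. The state thus converges linearly to an equilibrium with $f(u)=f^*$.

For admissible costs, $f$ is strongly convex, so (9) holds. In that case $V$ is bounded above and below by positive multiples of the squared distance to $(u^*,\chi^*(u^*))$. This proves global exponential stability. ∎

Theorems 1 and 2 together give the minimum order of an exact controller:

$$\boxed{d_{\min}=Nm+\delta.}$$

## 4 Explicit Values and Examples

For a partition $\mathcal P$ of $\mathcal V$ and a nonempty set $e\subseteq\mathcal V$, let $|\mathcal P(e)|$ be the number of parts meeting $e$. We use one result from coding theory. It is due to Brakensiek, Gopi, and Makam [15], in the form given in [16, Thm. 2.11].

*Let $n\ge1$, and let nonempty sets $e_1,\dots,e_t\subseteq\mathcal V$ satisfy $\sum_l(|\mathcal P(e_l)|-1)\ge n(|\mathcal P|-1)$ for every partition $\mathcal P$. With $a_N=0$, consider the linear system*

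$$(1,\theta_l,\dots,\theta_l^{n-1})(a_i-a_j)=0\qquad(1\le l\le t,\ i,j\in e_l)$$

*in the $n$-vectors $a_1,\dots,a_{N-1}$. It has full column rank over $\mathbb F(\theta_1,\dots,\theta_t)$ for every finite field $\mathbb F$.*

Some maximal minor is therefore a nonzero integer polynomial, so full rank also holds for some real $\theta_l$. Taking $\mu_i$ copies of each set $\mathcal N_i$ gives the following consequence. If

$$\sum_i\mu_i\big(|\mathcal P(\mathcal N_i)|-1\big)\ge n\,(|\mathcal P|-1)\quad\text{for every partition }\mathcal P, \tag{17}$$

then generic matrices $\widehat T_i\in\mathbb R^{\mu_i\times n}$ *force consensus*. That is, the equations $\widehat T_i(a_j-a_i)=0$, for all $i$ and $j\in\mathcal N_i$, imply $a_1=\dots=a_N$.

**Theorem 3 (Value of the excess).** *Let Assumption 1 hold, and let $\Delta$ be the maximum degree of $\mathcal G_u$.*

*(a) We have $\delta=0$ if and only if every $\mathcal K_i=\{0\}$. In general,*

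$$\frac1\Delta\sum_i\dim\mathcal K_i\ \le\ \delta\ \le\ \lfloor N/2\rfloor\,q.$$

*(b) If $q=m$, as happens when $H$ has full row rank, then $m+\delta$ is the minimum of $\sum_i\mu_i$ over integers $\mu_i\ge m_i$ satisfying (17) with $n=m$.*

*(c) If $\mathcal G_u$ is $\Delta$-regular and $\Delta$-vertex-connected, then $|\delta-Nq/\Delta|\le2m$. If also $q=m$, all $m_i$ equal $m_0$, and $\Delta$ divides $(N-1)m_0$, then*

$$d_{\min}=\Big(1+\frac1\Delta\Big)(N-1)\,m. \tag{18}$$

□

*Proof.* (a) The first claim follows from Definition 1. System (4) imposes at most $\Delta\sum_it_i$ scalar equations on $\bigoplus_i\mathcal K_i$, which gives the lower bound.

For the upper bound, two-color a spanning tree. Give each agent in the smaller color class a matrix with $q$ rows that is injective on $\mathcal Q$. Every tree edge meets this class, so (4) makes all $v_i$ equal. Their common value lies in $\bigcap_i\mathcal K_i=\{0\}$.

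(b) We first show that $(T_i)$ is separating if and only if the matrices $\widehat T_i=col(S_i,T_i)$ force consensus. Any solution of (4) solves the consensus equations, and a constant solution of (4) is zero. Conversely, if $(a_i)$ solves the consensus equations, then $v_i=a_i-\sum_jS_j^TS_ja_j$ solves (4). This proves the equivalence.

Now restrict the consensus equations to tuples that are constant on each part of $\mathcal P$. There are $m|\mathcal P|$ unknowns and at most $\sum_i\mu_i(|\mathcal P(\mathcal N_i)|-1)$ independent equations, where $\mu_i=m_i+t_i$. The kernel must have dimension $m$, so (17) is necessary.

If (17) holds, generic $\widehat T_i$ force consensus. Generically, their first $m_i$ rows also stack to an invertible $m\times m$ matrix. Multiplying every $\widehat T_i$ on the right by its inverse gives the form $col(S_i,T_i)$.

(c) Since $\dim\mathcal K_i\ge q-\sum_{j\in\mathcal N_i}m_j$, part (a) gives

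$$\delta\ge\frac{Nq-(\Delta+1)m}\Delta. \tag{19}$$

For a part $P$, let $\partial P$ be the set of vertices outside $P$ that have a neighbor in $P$. Vertex connectivity gives

$$|\partial P|\ge\min\{\Delta,N-|P|\}\ge\frac{\Delta(N-|P|)}{N-1}.$$

Consequently,

$$\sum_i\big(|\mathcal P(\mathcal N_i)|-1\big)=\sum_{P\in\mathcal P}|\partial P|\ge\frac{\Delta N}{N-1}(|\mathcal P|-1).$$

So (17) holds whenever all $\mu_i\ge(N-1)n/(N\Delta)$.

If $q=0$, then $\delta=0$. Otherwise, identify $\mathcal Q$ with $\mathbb R^q$ and take $\mu_i=\lceil q/\Delta\rceil$. Matrices forcing consensus on $\mathcal Q$ are separating, so $\delta\le Nq/\Delta+N$. Together with (19) and $N\le m$, this proves the estimate.

Under the additional hypotheses, take $\mu_i=(N-1)m_0/\Delta\ge m_0$ in (b). This attains (19) and gives (18). ∎

We illustrate the results with scalar inputs, so that $m=N$. The controller of [1] then has $N^2$ states, and a method with two vectors per agent has $2N^2$.

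**Example 1 (A path of three agents).** Let $G=H=I$, and let $e_1,e_2,e_3$ be the standard basis. Then $\mathcal K_1=\operatorname{span}(e_3)$, $\mathcal K_2=\{0\}$, and $\mathcal K_3=\operatorname{span}(e_1)$. No controller with nine states is exact. The single row $T_2=(1,0,1)$ is separating, so ten states suffice. The middle agent publishes $u_1+u_3$, and each end agent subtracts its own input. This is the familiar mechanism of network coding [17].

**Example 2 (Effect of the graph).** Let $G=H=I$ and $N\ge3$.

| Control graph | $d_{\min}$ |
|---|---|
| Complete graph | $N^2$ |
| Star | $N^2+N-2$ |
| Ring, $N$ odd | $\tfrac32N(N-1)$ |

The first and last rows follow from (18). For the star, $\dim\mathcal K_i=N-2$ at each leaf and $\mathcal K_i=\{0\}$ at the center. A stacked separating family is injective on each $\mathcal K_i$, so it needs $N-2$ rows. That many generic rows at the center suffice.

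Theorem 3(a) gives $d_{\min}\le\frac32Nm$ for every stable plant and connected graph. The rings show that no smaller constant works.

**Example 3 (Effect of the plant).** Keep the ring and $G=I$, but let the disturbance be a common offset, $H=\mathbf 1$. Then $\mathcal Q=\operatorname{span}(\mathbf 1)$ and every $\mathcal K_i=\{0\}$. The minimum order falls to $N^2$, so exact regulation is possible with precisely the memory used in [1].

## 5 Conclusions

We determined the minimum order of smooth time-invariant controllers that give exact, exponentially stable regulation in the architecture of [1]. If some $\mathcal K_i$ is nonzero, no redesign within this class removes the steady-state error at the original memory. Otherwise, the error can be removed without any additional state.

The lower bound does not cover time-varying or nonsmooth controllers, or methods with a continuum of equilibria, such as those that rely on a prescribed initialization. The matching controller is designed offline from the graph and the plant, and it uses small gains. We make no claim that its rate is optimal. How much additional memory a prescribed rate requires remains open.
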